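# Why Do Flow-Matching Critics Recover at Test Time? A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agrawalla, Nauman and Kumar show that a flow-matching critic damps errors in its velocity evaluations. If the velocity field contracts at rate $c/(1-t)$ on a cone containing the trajectories, then errors of size $\varepsilon$ change the output of $K$ Euler steps by $O(K^{-c}\varepsilon)$. We give a shorter proof of this theorem. A weighted sum of the current error and the remaining time changes by at most an explicit factor at each step, and multiplying these factors gives the result. The proof yields an explicit constant and covers overshooting Euler steps, which the original argument misses. We also show that containment in the cone must in general be assumed, and give two conditions under which this assumption can be dropped.

## 1. Introduction

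A flow-matching critic estimates a Q-value by integrating a learned scalar velocity field from a noise sample [2]. Agrawalla, Nauman and Kumar [1] explain the robustness of such critics through *test-time recovery*: later integration steps repair the errors of earlier ones. Their main result, *Polynomial Test-Time Recovery* [1, Theorem D.4], bounds the terminal error by $CK^{-c}$ times the largest velocity error.

Their proof follows each perturbation separately to the end of the integration. It expands the error as a sum of $K$ products, reindexes the products, quotes an asymptotic formula for them, and estimates the resulting sum of fractional powers.

***Must the perturbations be tracked one by one?*** They need not be. Let $\delta_k$ be the error at time $t_k$ and $\varepsilon$ the largest perturbation, and consider

$$W_k=(1-c)\,|\delta_k|+(1-t_k)\,\varepsilon .$$

At each step, the decrease of the second term pays for the new perturbation, and what is left is exactly a contraction at the assumed rate. The recursion for $W_k$ therefore has no additive term, and there is no sum of products to estimate.

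Our contribution is the resulting proof, which is complete in Section 4. The other theorem of [1], on feature reweighting, is treated briefly in Section 5. Appendix A examines the containment hypothesis and is not used in the main proof.

## 2. Related Work

**Recovery in flow-matching critics.** The setting, the conic condition and the rate $K^{-c}$ are from [1], whose proof is the only earlier one we know. We keep its first step, an application of the mean value theorem. All comparisons and statement numbers refer to the arXiv version.

**Contractive recursions.** Removing an additive term with a comparison sequence is a classical device for recursions of Chung's type [3]. The closest instance we know is the proof of Theorem 2.1 of Jiang, Li, Milzarek and Qiu [4]. They subtract a positive comparison sequence, whereas we add one. Squaring the factor of a forward step is standard for strongly monotone Lipschitz maps [5], and the resulting exponential bound is familiar from stochastic gradient analysis [6]. We combine these two known devices and invoke no theorem from these works.

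**Related work beyond critics.** Gains that diverge at a deadline are the basis of prescribed-time control [7]. Haimovich et al. [8] show that sampling such controllers can cause overshoot, which is also the mechanism of our counterexample in Appendix A. Baheri [9] studies how contraction damps Euler discretization error.

## 3. Preliminaries, Notation, and Setup

We fix a state-action pair and write $v(z,t)$ for the scalar velocity field. Let $[l,u]$ be the noise range and $[l_1,u_1]$ the strictly shorter output range. Put

$$b_L(t)=(1-t)l+tl_1,\qquad b_U(t)=(1-t)u+tu_1 .$$

For $K\ge1$ integration steps, the *conic region* is

$$\mathcal C_K=\{(z,t):\ b_L(t)\le z\le b_U(t),\ \ 0\le t\le 1-1/K\}.$$

**Trajectories.** Let $t_k=k/K$. From a common start $\psi^0=\tilde\psi^0\in[l,u]$, define

$$\psi^{k+1}=\psi^k+\frac{v(\psi^k,t_k)}{K},\qquad 
\tilde\psi^{k+1}=\tilde\psi^k+\frac{v(\tilde\psi^k,t_k)+\xi_k}{K},$$

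where $\xi_0,\dots,\xi_{K-1}$ are arbitrary real numbers. We write $\delta_k=\tilde\psi^k-\psi^k$ and $\varepsilon=\max_k|\xi_k|$. A trajectory *remains in* $\mathcal C_K$ if it lies there at times $t_0,\dots,t_{K-1}$.

**Assumptions.** Both conditions come from [1], with constants that do not depend on $K$.

- **(A1) Smoothness.** The field is continuously differentiable in $z$, and $|v(z,t)-v(z',t)|\le \frac{L}{1-t}|z-z'|$ for all $(z,t),(z',t)\in\mathcal C_K$.
- **(A2) Conic condition.** For some $0<c<1$, we have $\partial_z v(z,t)\le-\frac{c}{1-t}$ on $\mathcal C_K$.

Together they give $c\le-(1-t)\,\partial_zv\le L$ on $\mathcal C_K$.

## 4. One Inequality Gives Test-Time Recovery

### 4.1 Main Result

Theorem D.4 of [1] concerns perturbations small enough that both trajectories remain in $\mathcal C_K$. We prove its conclusion for every pair of trajectories that remain there, whatever the size of the perturbations. The boundary condition also assumed in [1] is not needed.

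> **Theorem 4.1 (Polynomial test-time recovery).** Assume (A1) and (A2). If both trajectories remain in $\mathcal C_K$, then
> $$|\tilde\psi^K-\psi^K|\le \frac{e^{L^2}}{1-c}\,K^{-c}\,\max_k|\xi_k| .$$
> In particular, the stability factor $\beta_K$ of [1] is $O(K^{-c})$.

*Proof.* Let $W_k=(1-c)|\delta_k|+(1-t_k)\varepsilon$. Fix $k<K$ and put $n=K-k$, so that $1-t_k=n/K$. Each time slice of $\mathcal C_K$ is an interval, so the mean value theorem gives

$$\delta_{k+1}=\Big(1-\frac an\Big)\delta_k+\frac{\xi_k}{K}\qquad\text{for some }a\in[c,L]. \tag{1}$$

Since $(1-c)+(n-1)=n-c$, it follows that

$$W_{k+1}\le\Big|1-\frac an\Big|\,(1-c)|\delta_k|+\Big(1-\frac cn\Big)(1-t_k)\,\varepsilon . \tag{2}$$

Every real $x$ satisfies $(1-x)^2=1-2x+x^2\le e^{-2x+x^2}$. Taking $x=a/n$ and $x=c/n$ bounds both coefficients in (2), and gives

$$W_{k+1}\le \exp\Big(-\frac cn+\frac{L^2}{2n^2}\Big)\,W_k . \tag{3}$$

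Apply (3) for $n=K,\dots,1$. As $\sum_{n\le K}1/n\ge\log K$ and $\sum_{n\le K}1/n^2\le2$,

$$(1-c)|\delta_K|=W_K\le e^{L^2}K^{-c}\,W_0=e^{L^2}K^{-c}\varepsilon .\qquad\blacksquare$$

### 4.2 Interpretation

**Overshoot needs no separate treatment.** The proof in [1] replaces $1-a/n$ by $1-c/n$ in (1). To bound $|\delta_{k+1}|$ this way requires $|1-a/n|\le1-c/n$, which fails when $a+c>2n$. The assumptions allow this at the last step whenever $L+c>2$. Inequality (3) holds for every $L$ and $n$, with no case distinction.

**The exponent is optimal.** Take $v(z,t)=-cz/(1-t)$, $\psi^0=0$ and $\xi_k=\varepsilon\le\frac12$, with $[l,u]=[-1,1]$ and $[l_1,u_1]=[-\frac12,\frac12]$. Both trajectories stay in $[0,\varepsilon]$, and (2) is an equality with $a=c$. Bernoulli's inequality then gives

$$\delta_K=\varepsilon\prod_{n=2}^K\Big(1-\frac cn\Big)\ge\varepsilon\prod_{n=2}^K\Big(1-\frac1n\Big)^c=\varepsilon K^{-c}.$$

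**Containment has to be a hypothesis.** Lemma D.3 of [1] asserts that an inward-pointing boundary condition makes containment automatic for small perturbations. That lemma is false in general. The recovery bound itself is also false if the boundary condition is assumed in place of containment (Proposition A.3), so that reading of the theorem admits no proof. The replacement is valid if $L\le2$, or if the Lipschitz bound holds on the whole line (Corollary A.2).

> **Takeaway: The remaining time absorbs the perturbations.** Adding it to the error leaves a purely multiplicative recursion, and the rate $K^{-c}$ comes from a harmonic sum.

## 5. Feature Reweighting Follows from the Product Rule

For completeness, we also prove [1, Theorem 6.1]. The computation is essentially the one in [1], and we claim no novelty for it.

**Linear model setup.** Features $u_t$ and scalar gains $v_t$ depend differentiably on the training time $m$, and a dot denotes $d/dm$. A monolithic critic is $f_{\rm mono}(x)=w^\top x$, where $w$ is a fixed function of the features, such as a product of layers. A linear flow critic with step sizes $\alpha_t>0$ has mean output

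$$f_{\rm FM}(x)=\sum_{t=1}^{T-1}\beta_t\,u_t^\top x,\qquad 
\beta_t=\alpha_t\prod_{k=t+1}^{T-1}(1+\alpha_kv_k).$$

The formula of [1] divides by the factors $1+\alpha_kv_k$, so we take them to be nonzero.

> **Theorem 5.1 (Feature reweighting).** Suppose that every $\dot u_t$ vanishes on an interval of training times. On that interval $f_{\rm mono}$ is constant, whereas
> $$\dot f_{\rm FM}(x)=\sum_{t=1}^{T-1}\dot\beta_t\,u_t^\top x,\qquad 
> \dot\beta_t=\beta_t\sum_{k=t+1}^{T-1}\frac{\alpha_k\dot v_k}{1+\alpha_kv_k}.$$
> If $v_k$ is the only gain with nonzero derivative, then $\dot\beta_t\ne0$ for all $t<k$.

*Proof.* The features are constant, so $w$ is constant and only the $\beta_t$ vary in $f_{\rm FM}$. The product rule gives $\dot\beta_t$. In the last case, $\beta_t\neq0$ and the sum has exactly one nonzero term. $\blacksquare$

**Theorem interpretation.** The gains can move the flow predictor while the features are frozen. The last implication is stated in [1] without the restriction to one moving gain, but several moving gains can cancel. Appendix B shows that both movement and cancellation occur under the training dynamics of [1].

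## 6. Discussion and Perspectives on Future Work

Polynomial recovery rests on the single estimate (3), in which the conic condition sets the exponent and the Lipschitz constant affects only the prefactor. We have not optimized that prefactor.

**Future work.** The failure in Proposition A.3 takes place in the last two Euler steps. It would be useful to measure whether trained critics leave the conic region there. We also do not address whether TD training guarantees the conic condition.

# Appendices

## A. Trajectory Containment (Section 4)

### A.1 Assumptions

The boundary condition of [1, Assumption D.2] is the following.

- **(A3) Boundary condition.** There are $\varepsilon_g,\delta_g>0$ such that, on $\mathcal C_K$,
$$v(z,t)>l_1-l+\delta_g\quad\text{if } z\le b_L(t)+(1-t)\varepsilon_g,$$
$$v(z,t)<u_1-u-\delta_g\quad\text{if } z\ge b_U(t)-(1-t)\varepsilon_g .$$

### A.2 When the Containment Hypothesis Can Be Dropped

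Write $I_k=[b_L(t_k),b_U(t_k)]$.

> **Lemma A.1.** Assume (A1) and (A3). If $K-k\ge L$ and $|\xi|\le\delta_g$, then the step $F(z)=z+(v(z,t_k)+\xi)/K$ maps $I_k$ into $I_{k+1}$.

*Proof.* On $I_k$, the function $v(\cdot,t_k)/K$ has Lipschitz constant at most $L/(K-k)\le1$, so $F$ is nondecreasing. It therefore suffices to check the endpoints. By (A3),

$$F(b_L(t_k))\ge b_L(t_k)+(l_1-l)/K=b_L(t_{k+1}),$$

and likewise $F(b_U(t_k))\le b_U(t_{k+1})$. $\blacksquare$

> **Corollary A.2.** Assume (A1)–(A3) and $\varepsilon\le\delta_g$. Suppose that $L\le2$, or that the inequality in (A1) holds for all real $z,z'$. Then $|\delta_K|\le \frac{e^{5L^2}}{1-c}K^{-c}\varepsilon$.

*Proof.* If $L\le2$, Lemma A.1 applies to every $k\le K-2$. Both trajectories then remain in $\mathcal C_K$, and Theorem 4.1 applies.

In the second case, Lemma A.1 places both trajectories in $I_k$ whenever $n=K-k\ge L$, so (3) holds at these steps. For $n<L$, the Lipschitz bound alone gives (1) and (2) with $|a|\le L$. Both coefficients in (2) are then at most

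$$\exp\Big(\frac Ln+\frac{L^2}{2n^2}\Big)\le\exp\Big(-\frac cn+\frac{5L^2}{2n^2}\Big),$$

because $(L+c)/n\le2L/n\le2L^2/n^2$. Thus (3) holds at every step with $5L^2$ in place of $L^2$, and we conclude as before. $\blacksquare$

### A.3 Why It Cannot Be Dropped in General

> **Proposition A.3.** There is a smooth field on $\mathbb R\times[0,1)$ that satisfies (A1)–(A3) for all $K$, with $L=3$ and all constants independent of $K$, and has the following property. For every $K\equiv6\pmod{12}$, every starting point in $[l,u]$ and every $0<\varepsilon\le3$, the unperturbed trajectory leaves $\mathcal C_K$, and a single perturbation of size $\varepsilon$ gives $\delta_K=\varepsilon$.

*Proof.* Take $[l,u]=[-4,4]$ and $l_1=u_1=0$. In the coordinate $y=z/(1-t)$, the cone is $|y|\le4$. Define

$$v(z,t)=\begin{cases}6\cos\dfrac{\pi}{1-t}-3y,& y\ge-5,\\[2mm] \dfrac{y+9}{1-t}-y,& y\le-6,\end{cases}$$

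and join the two formulas with a smooth cutoff in $y$.

**The assumptions hold.** On the cone, $\partial_zv=-3/(1-t)$. This gives (A1) with $L=3$ and (A2) for any $c\in(0,1)$. Moreover, $v\ge5$ for $y\in[-4,-\frac{11}3]$ and $v\le-5$ for $y\in[\frac{11}3,4]$. So (A3) holds with $\varepsilon_g=\frac13$ and $\delta_g=\frac12$.

**Recovery fails.** Let $\xi_{K-2}=s\in\{0,\varepsilon\}$ and let all other perturbations vanish, so that the two values of $s$ give the two trajectories. A step from inside the cone with $n=K-k\ge2$ reads

$$(n-1)\,y_{k+1}=(n-3)\,y_k+6\cos(\pi K/n)+\xi_k .$$

For $n\ge3$ this preserves $|y|\le4$, since $4(n-3)+6\le4(n-1)$. As $K/3$ is even, the step $n=3$ gives $y_{K-2}=3$. As $K/2$ is odd, the step $n=2$ gives $y_{K-1}=-9+s\le-6$, which is outside the cone. The last step uses the second formula for $v$ and outputs

$$\frac{y_{K-1}}K+\frac{K(y_{K-1}+9)-y_{K-1}}{K}=s .$$

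Hence $\psi^K=0$ and $\tilde\psi^K=\varepsilon$. $\blacksquare$

## B. Gain Dynamics in the Linear Model (Section 5)

Take $T=4$, $\alpha_t=\frac13$, the scalar input $x=1$, and noise $z$ with mean $0$ and variance $\sigma^2$. In [1], the gain $v_k$ follows gradient flow on

$$\mathbb E\big[(u_kx+v_kS_k-(y-z))^2\big],\qquad S_k=\lambda_kz+(1-\lambda_k)y,\qquad\lambda_k=\frac{4-k}{3},$$

where $y$ is the current target. At an instant when $y=1$ and all gains are zero,

$$\dot v_k=-2\big((1-\lambda_k)(u_k-1)+\lambda_k\sigma^2\big),$$

$$\dot\beta_1=\frac{\dot v_2+\dot v_3}{9},\qquad\dot\beta_2=\frac{\dot v_3}{9},\qquad\dot\beta_3=0 .$$

Since $\lambda_2,\lambda_3<1$, the frozen features $u_2,u_3$ can be chosen to give any pair $(\dot v_2,\dot v_3)$. The pair $(1,0)$ with $u_1=1$ gives $\dot f_{\rm FM}=\frac19$, so the predictor moves while its features are frozen. The pair $(1,-1)$ gives $\dot\beta_1=0$ although $\dot v_2\neq0$, so the last implication of Theorem 5.1 fails if its restriction is removed.
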